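\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hm}{\widehat m_n}
\newcommand{\hL}{\widehat L_n}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimality and Adaptation of the Minimum Contrast Estimator in Unlinked Monotone Regression}
\author{Claude}
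\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlinked monotone regression, a non-decreasing function $m_0$ is estimated from a sample of $X$ and an unpaired sample of $Y\stackrel d=m_0(X)+\epsilon$. For ordinary smooth noise of order $\beta$, Balabdaoui, Doss and Durot proved that their minimum contrast estimator, which has no tuning parameter, converges in $L_1$ at the rate $n^{-1/(4\beta+2)}$. We show that the same estimator is much faster. Under their assumptions we obtain the rate $n^{-1/(2\beta+2)}$. Under one more condition on the modulus of the characteristic function, and for $\beta<1$ or $\beta$ an integer, the estimator attains the minimax rate $n^{-1/\max(2,2\beta+1)}$ over all bounded monotone functions, up to a factor $\sqrt{\log n}$ when $\beta=1/2$. For Laplace noise, $n^{-1/10}$ becomes $n^{-1/5}$. For integer $\beta$ we also prove an oracle inequality. It shows that if $m_0$ takes $k$ values, then the rate improves to $(k/n)^{1/(2\beta)}$, without knowledge of $k$ and without any separation condition. For the remaining values of $\beta$, we obtain the rate $n^{-1/(2\beta+1)}$ under a local Lipschitz condition.
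\end{abstract}

\tableofcontents

\section{Introduction}

Covariates and responses are sometimes recorded by different agencies, or separated from each other to protect privacy. The analyst then holds two samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ and no pairing between them. Unlinked monotone regression relates the two samples through
\begin{equation}\label{eq:model}
Y\stackrel d=m_0(X)+\epsilon ,
\end{equation}
where $m_0$ is non-decreasing and the noise $\epsilon$ is independent of $X$ and has a known distribution.

The problem goes back to \citet{CS}, who combined kernel deconvolution with quantile matching. \citet{BDD} adapted the minimum distance method of \citet{Edelman} and obtained a minimum contrast estimator that needs no bandwidth. Their main theorem concerns noise whose characteristic function decays like $|t|^{-\beta}$, and bounds the $L_1$-error on interior intervals by $O_P(n^{-1/(4\beta+2)})$. They left optimality open. Minimax rates were found by \citet{RW} for Gaussian noise in a shuffled model, and by \citet{DM} for vanishing supersmooth noise. \citet{SS} treat multivariate covariates.

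For ordinary smooth noise, the benchmark comes from deconvolution, since the $L_1$-error for $m_0$ is a Wasserstein distance between laws of $m(X)$. \citet{DFM} showed that an isotonized kernel estimator with a suitable bandwidth has Wasserstein risk of order
\begin{equation}\label{eq:rho}
\rho_n=\begin{cases}n^{-1/2}&\text{if }\beta<1/2,\\ (n^{-1}\log n)^{1/2}&\text{if }\beta=1/2,\\ n^{-1/(2\beta+1)}&\text{if }\beta>1/2,\end{cases}
\end{equation}
and that the last rate is minimax over moment classes. \citet{RS} and \citet{Scr} extended this theory to smooth signals and higher dimensions. For $\beta>1/2$, the rate known for the minimum contrast estimator is only the square root of this benchmark.

Worst-case rates are not the only reason for using shape constraints in place of smoothing. With paired data, isotonic least squares is automatically more accurate when $m_0$ is a step function \citep{CGS,Bellec}. \citet{RW} asked whether step functions can also be estimated faster when the pairing is lost. The kernel bound gives no such gain, because the smoothing bias for a discrete signal is of the order of the bandwidth. Fast rates are known for finite mixtures with a bounded number of smooth components \citep{Chen,HK}, and for the nonparametric maximum likelihood estimator at finite Gaussian and Poisson mixtures \citep{ZV}. We know of no oracle inequality for model \eqref{eq:model}.

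In this paper we prove that the minimum contrast estimator, without any modification, attains the rate \eqref{eq:rho} and improves on it for step functions, for a class of noise distributions that includes the Laplace and exponential laws. In Section~\ref{sec:estim} we write the error of the estimator as an average of linear projections of the empirical process, plus small remainders. Section~\ref{sec:rate} contains the rates and the oracle inequality, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists what remains open; in particular, for non-integer $\beta>1$ we obtain the optimal rate only under a condition on $m_0$. All proofs are in the Appendix.

\section{The Minimum Contrast Estimator: Linearization}\label{sec:estim}

\subsection{Setup and Notation}

Let $\cM$ be the class of bounded, non-decreasing, right-continuous functions on $[0,1]$, and let $\cM^{(k)}$ consist of its members that take at most $k$ values. Write $\langle t\rangle=(1+t^2)^{1/2}$. The next two assumptions are in force throughout, and $n\ge2$.

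\begin{assumption}\label{A0}
The $X_i$ are i.i.d.\ with a continuous distribution function $F_0$ on $[0,1]$. The $Y_i$ are i.i.d.\ with the distribution function $H_0$ given by \eqref{eq:model}. Moreover $E\epsilon=0$, $m_0\in\cM$, and $\|m_0\|_\infty\le K$ for some $K>0$.
\end{assumption}

\begin{assumption}\label{A1}
The noise has a density $f$ whose characteristic function $\phi$ satisfies $d_0\langle t\rangle^{-\beta}\le|\phi(t)|\le d_1\langle t\rangle^{-\beta}$ on $\RR$, for some $\beta,d_0,d_1>0$.
\end{assumption}

Both follow from the hypotheses of Theorem~1 of \citet{BDD}. The two samples may depend on each other in any way. Let $\FF_n$ and $\HH_n$ be their empirical distribution functions, and let $\Phi_\epsilon$ be the distribution function of $\epsilon$. The minimum contrast estimator is any measurable choice of
\begin{equation}\label{eq:def}
\hm\in\argmin_{m\in\cM}\int_\RR\Big\{\HH_n(y)-\frac1n\sum_{i=1}^n\Phi_\epsilon(y-m(X_i))\Big\}^2dy .
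\end{equation}
A minimizer exists by Proposition~2 of \citet{BDD}. Note that \eqref{eq:def} does not use $K$.

Let $L_0$ be the distribution function of $m_0(X)$, so that $H_0=f*L_0$, and let $\hL$ be the empirical distribution function of the values $\hm(X_i)$. The $X_i$ are almost surely distinct. Hence $\hL$ minimizes $\|\HH_n-f*L\|_2$ over all distribution functions $L$ whose values are multiples of $1/n$. We set
\[
Z=\HH_n-H_0,\qquad \delta_n=\|Z\|_2+n^{-1},\qquad J=[-K-1,K+1],\qquad J'=[-K-2,K+2].
\]

The Fourier transform is $\cF g(t)=\int e^{itx}g(x)\,dx$. The operator $\Lambda^\alpha$ multiplies $\cF g$ by $\langle t\rangle^\alpha$, and $\|g\|_{(\alpha)}=\|\Lambda^\alpha g\|_2$ is the Sobolev norm. We split $g=g_{\le N}+g_{>N}$ by restricting $\cF g$ to $|t|\le N$ and to $|t|>N$. We write $\TV$ for total variation and $f^-(x)=f(-x)$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and $f$ unless stated otherwise. By Assumption~\ref{A1},
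\begin{equation}\label{eq:norms}
\|f*g\|_{(\alpha)}=\|f^-*g\|_{(\alpha)}\asymp\|g\|_{(\alpha-\beta)} .
\end{equation}

\subsection{Representation by Linear Projections}

Problem \eqref{eq:def} is not convex, and the fitted values need not be bounded. We deal with both difficulties by freezing $\hL$ outside $J$ and allowing arbitrary weights inside. Let $p$ be the mass that $\hL$ gives to $J$. For a distribution function $L$ carried by $J$, define $L^\sharp$ by
\[
dL^\sharp=\one_{J^c}\,d\hL+p\,dL .
\]
For a compact set $\cT\subset J$, let $\cC(\cT)$ be the convex set of all $L^\sharp$ with $L$ carried by $\cT$.

\begin{prop}\label{prop:convex}
Let $\cT\subset J$ be non-empty and compact, and contain the atoms of $\hL$ in $J$. Then $\|\HH_n-f*L\|_2$ has a unique minimizer $L^*$ over $\cC(\cT)$, and
\[
\|\hL-L^*\|_{(-\beta)}\lesssim n^{-1}.
\]
Moreover, let $V$ be the primitive of $f^-*(\HH_n-f*L^*)$ with $\min_{\cT}V=0$. Then $V$ vanishes on the support of $\one_J\,dL^*$.
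\end{prop}

For a finite set $T\subset J$, we call the intervals $[x,x')$ between consecutive points of $T$ its \emph{cells}. Let $\cS_T$ be the linear span of their indicators. For $z\in L_2(\RR)$ put
\[
\Pi_Tz=\argmin_{v\in\cS_T}\|z-f*v\|_2 .
\]
The map $\Pi_T$ is linear, and $\|\Pi_Tz\|_{(-\beta)}\lesssim\|z\|_2$ by \eqref{eq:norms}.

\begin{prop}\label{prop:linear}
For every $N\ge1$ there are functions $w$ and $e$, finitely many finite sets $T_i\subset J$, and weights $\alpha_i\ge0$ with sum one, all depending on the data, such that
\[
\hL-L_0=w+\sum_i\alpha_i\,\Pi_{T_i}(Z_{\le N}-f*w)+e,
\]
where $\|w\|_2\lesssim\delta_n$ and $\|e\|_{(-\beta)}\lesssim\|Z_{>N}\|_2+n^{-1}$.
\end{prop}

Nothing is known about the spacing of the sets $T_i$. We therefore need bounds on $\Pi_T$ that hold uniformly over all finite sets $T$.

\section{Convergence Rates of the Minimum Contrast Estimator}\label{sec:rate}

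Since only a first moment is assumed for the noise, we state risk bounds for the truncated loss
\[
\ell(m,m_0)=\int_0^1\min\{|m-m_0|,1\}\,dF_0 .
\]
They imply bounds for the loss used by \citet{BDD}; see the last claim of Theorem~\ref{theo:main}.

\subsection{Convergence Rate for an Arbitrary Monotone Function}

The optimal rate requires that $|t|^\beta|\phi(t)|$ have a limit.

\begin{assumption}\label{A2}
For some $d>0$, $|t|^\beta|\phi(t)|=d+O(|t|^{-\min(\beta,1)})$ as $|t|\to\infty$.
\end{assumption}

This involves neither the phase nor the derivatives of $\phi$. It holds for all centered Gamma and symmetric Gamma laws, where $|\phi(t)|=(1+\gamma^2t^2)^{-\beta/2}$, and for finite scale mixtures of Laplace laws.

\begin{theo}\label{theo:main}
Suppose that Assumptions~\ref{A0} and~\ref{A1} hold.
\begin{enumerate}
\item For every $\beta>0$, we have $E\,\ell(\hm,m_0)\le Cn^{-1/(2\beta+2)}$.
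\item If Assumption~\ref{A2} holds and $\beta\in(0,1)\cup\{1,2,3,\dots\}$, then, with $\rho_n$ as in \eqref{eq:rho},
\[
E\,\ell(\hm,m_0)\le C\rho_n .
\]
\item Let $[a,b]\subset[0,1]$ be such that $\hm(a)$ and $\hm(b)$ are $O_P(1)$, which is the case if $0<F_0(a)\le F_0(b)<1$. Then $\int_a^b|\hm-m_0|\,dF_0$ is $O_P(n^{-1/(2\beta+2)})$, and it is $O_P(\rho_n)$ under the conditions of the second claim.
\end{enumerate}
The constant $C$ depends only on $K$ and $f$.
\end{theo}

The first claim follows from an elementary smoothing argument, of the kind used by \citet{DFM} and \citet{RS}. It uses only that the contrast at $\hm$ is of order $1/n$. The second claim rests on Proposition~\ref{prop:linear} and on the three propositions below. The first of them treats $\beta<1$, and is proved by a maximum principle for the symmetric stable process of index $2\beta$.

\begin{prop}\label{prop:frac}
Let Assumption~\ref{A2} hold with $0<\beta<1$. Then $\|\Pi_T(f*\xi)\|_1\lesssim\|\xi\|_2$ for all finite $T\subset J$ and all $\xi\in L_2(\RR)$.
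\end{prop}

For integer $\beta$ we use a Peetre $K$-functional. With all norms taken on $J'$, let $\|G\|_{BV}=\|G\|_\infty+\TV(G)$ and
\[
\cK_k(G)=\inf\big\{k\|G^{\rm a}\|_\infty+\|G^{\rm b}\|_{BV}:\ G=G^{\rm a}+G^{\rm b}\text{ a.e.\ on }J'\big\}.
\]
This functional is homogeneous and subadditive.

\begin{prop}\label{prop:spline}
Let Assumption~\ref{A2} hold with $\beta$ an integer. For all finite $T\subset J$, $z\in L_2(\RR)$ and $k\ge1$, the function $\Pi_Tz$ is the $\beta$-th derivative of a function $S$ with
\[
\cK_k(S)\lesssim\cK_k\big((f^-*z)^{(\beta)}\big)+\|z\|_2 .
\]
\end{prop}

\begin{prop}\label{prop:noise}
Let $\beta$ be an integer and let $N$ be a power of two with $1\le N\le n$. Then $E\,\cK_k\big((f^-*Z_{\le N})^{(\beta)}\big)\lesssim\sqrt{k/n}$ for all $k\ge1$.
\end{prop}

Some comments on Theorem~\ref{theo:main} follow; see also Table~\ref{tab}.
\begin{itemize}
\item For $\beta>1/2$, the second claim doubles the exponent of \citet{BDD}. For $\beta<1/2$ it gives the parametric rate, which they obtained for noise with finite support.
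\item The kernel bound of \citet[Theorem~3.1]{DFM} allows unbounded signals. On the other hand, it needs a bandwidth, conditions on derivatives of $1/\phi$, and $\int_0^\infty P(|Y|\ge x)^{1/2}dx<\infty$. None of these is needed here.
\item Proposition~\ref{prop:spline} relies on the proof of de Boor's conjecture by \citet{Shadrin}, in the refined form of \citet{PS}. The idea of combining Shadrin's theorem with the piecewise linearity of a constrained least squares fit is due to \citet{LS}, who used it for spline regression with direct observations.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
Noise (centered)&$\beta$&\citet{BDD}&Any $m_0$&$m_0\in\cM^{(k)}$\\\hline
Gamma, shape $1/4$&$1/4$&$n^{-1/3}$&$n^{-1/2}$&$n^{-1/2}$\\
Exponential&$1$&$n^{-1/6}$&$n^{-1/3}$&$(k/n)^{1/2}$\\
Laplace&$2$&$n^{-1/10}$&$n^{-1/5}$&$(k/n)^{1/4}$
\end{tabular}
\caption{Rates for $\hm$. The last two columns come from Theorems~\ref{theo:main} and~\ref{theo:oracle}.}\label{tab}
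\end{table}

\subsection{Convergence Rate for Step Functions}

For integer $\beta$, the second claim of Theorem~\ref{theo:main} is the worst case of an oracle inequality.

\begin{theo}\label{theo:oracle}
Suppose that Assumptions~\ref{A0} to~\ref{A2} hold with $\beta$ an integer. Then
\[
E\,\ell(\hm,m_0)\le\min_{1\le k\le n}\Big\{2\inf_{m\in\cM^{(k)}}\int_0^1|m-m_0|\,dF_0+C\Big(\frac kn\Big)^{1/(2\beta)}\Big\},
\]
where $C$ depends only on $K$ and $f$.
\end{theo}

Thus the estimator is faster than $\rho_n$ whenever $m_0$ takes $o(n^{1/(2\beta+1)})$ values, however small its jumps and however short its steps. More generally, suppose that for each $r\le1$ the range of $m_0$ can be covered by $O(r^{-\alpha})$ intervals of length $r$, where $0\le\alpha\le1$. Then the theorem gives the rate $n^{-1/(2\beta+\alpha)}$.

\subsection{Convergence Rate Under Noise of Non-Integer Order}

The second claim of Theorem~\ref{theo:main} leaves out non-integer $\beta>1$. For these orders we use a local condition.

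\begin{assumption}\label{A3}
There are $c_0>0$ and an open interval $O\supset[m_0(a),m_0(b)]$ on which $dL_0$ is at least $c_0$ times Lebesgue measure.
\end{assumption}

For example, the assumption holds if $m_0(y)-m_0(x)\le c_0^{-1}\{F_0(y)-F_0(x)\}$ for all $x<y$ in an interval $[a',b']$ with $m_0(a')<m_0(a)$ and $m_0(b)<m_0(b')$.

\begin{theo}\label{theo:local}
Suppose that Assumptions~\ref{A0} to~\ref{A3} hold with any real $\beta>1$. Then
\[
\int_a^b|\hm-m_0|\,dF_0=O_P(n^{-1/(2\beta+1)}).
\]
\end{theo}

The proof treats the function $V$ of Proposition~\ref{prop:convex} as the solution of an obstacle problem, and uses a local energy inequality of Caccioppoli type.

\section{Minimax Lower Bounds}\label{sec:lower}

The lower bound of \citet{DFM} uses signals with unbounded support, so it does not apply directly to a bounded $m_0$. We adapt the standard construction \citep{Fan,DFM} under a tail condition, which all Gamma and symmetric Gamma laws satisfy.

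\begin{assumption}\label{A4}
Outside a bounded interval, $f$ has $\lceil\beta\rceil$ continuous derivatives, each bounded in absolute value by a constant times $f$.
\end{assumption}

\begin{theo}\label{theo:lower}
Let the two samples be independent and let $F_0$ be continuous and known. Below, the infima are over all estimators and the suprema are restricted to $\|m_0\|_\infty\le K$.
\begin{enumerate}
\item Under Assumptions~\ref{A1} and~\ref{A4}, $\inf_{\widetilde m}\sup_{m_0\in\cM}E\,\ell(\widetilde m,m_0)\gtrsim n^{-1/\max(2,2\beta+1)}$.
\item For exponential noise and $4\le k\le n^{1/3}$, $\inf_{\widetilde m}\sup_{m_0\in\cM^{(k)}}E\,\ell(\widetilde m,m_0)\gtrsim\sqrt{k/n}$.
\end{enumerate}
\end{theo}

Under Assumption~\ref{A4}, the rate in the second claim of Theorem~\ref{theo:main} is therefore optimal for $\beta\ne1/2$. For exponential noise, $\hm$ is rate optimal simultaneously over $\cM$ and over all the classes $\cM^{(k)}$ above.

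\section{Conclusions and Open Problems}\label{sec:concl}

For exponential and Laplace noise, among others, the minimum contrast estimator is minimax rate optimal without tuning and adapts to step functions. Three questions are not settled here.
\begin{enumerate}
\item For non-integer $\beta>1$ and arbitrary $m_0$, or when Assumption~\ref{A2} fails, our bound is $n^{-1/(2\beta+2)}$. We do not know whether $\hm$ attains $\rho_n$ in these cases.
\item At $\beta=1/2$ the upper and lower bounds differ by $\sqrt{\log n}$, as they do in \citet{DFM}.
\item For $\beta\ge2$ we do not claim that $(k/n)^{1/(2\beta)}$ is the minimax rate over $\cM^{(k)}$.
\end{enumerate}

\appendix

\section{Results on Splines and Stable Processes}\label{app:tools}

\paragraph{Splines.} Let $T\subset J$ be finite and let $s\ge2$ be an integer. Let $(t_i)$ list the points of $T$ in increasing order, preceded and followed by $s$ copies of the endpoints of $J'$. The B-splines $B_i$ of order $s$ on these knots are non-negative and supported on $[t_i,t_{i+s}]$. They satisfy
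\[
\sum_iB_i=1,\qquad \int B_i=\frac{t_{i+s}-t_i}s,\qquad \TV\Big(\sum_jc_jB_j\Big)\le\sum_j|c_{j+1}-c_j| .
\]
Let $(a_{ij})$ be the inverse of their Gram matrix. Let $h_{ij}$ be the length of the longest knot interval in the convex hull of the supports of $B_i$ and $B_j$. Theorem~1.2 of \citet{PS} states that
\begin{equation}\label{eq:PS}
|a_{ij}|\le C\,q^{|i-j|}/h_{ij},
\end{equation}
where $C$ and $q\in(0,1)$ depend only on $s$. The orthogonal projection of $L_2(J')$ onto the span of the $B_i$ is $\sP G=\sum_{i,j}a_{ij}\langle G,B_i\rangle B_j$.

\begin{lemma}\label{lem:P}
We have $\cK_k(\sP G)\le C\cK_k(G)$, where $C$ depends only on $s$.
\end{lemma}

\begin{proof}
Since $\int B_i\le h_{ij}$, \eqref{eq:PS} gives $|a_{ij}|\int B_i\le Cq^{|i-j|}$. Hence $\|\sP G\|_\infty\le C\|G\|_\infty$.

Let $x\in[t_l,t_{l+1})$, and let $c_j=\sum_ia_{ij}\int_x^\infty B_i$ be the coefficients of $\sP\one_{[x,\infty)}$. Only indices $i>l-s$ contribute, so $|c_j|\le Cq^{l-j}$ for $j\le l$. Since $\sP1=1$, we also have $1-c_j=\sum_{i\le l}a_{ij}\int_{-\infty}^xB_i$, so $|1-c_j|\le Cq^{j-l}$ for $j>l$. Therefore $\TV(\sP\one_{[x,\infty)})\le C$. A function $G$ of bounded variation equals a constant plus $\int\one_{[x,\infty)}\,dG(x)$ almost everywhere, so $\TV(\sP G)\le C\,\TV(G)$. Thus $\sP$ is bounded for both norms in the definition of $\cK_k$.
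\end{proof}

\paragraph{Stable processes.} Let $0<\beta<1$ and let $(\Theta_t)$ be the symmetric stable process with characteristic exponent $|\cdot|^{2\beta}$. Start it at $x\in(-1,1)$ and let $\tau$ be its exit time from $(-1,1)$. Then $\Theta_\tau$ has density $\Gamma(x,\cdot)$ on $\{|y|>1\}$, where
\begin{equation}\label{eq:exit}
\Gamma(x,y)=\frac{\sin\pi\beta}{\pi}\,\frac{(1-x^2)^\beta}{(y^2-1)^\beta\,|y-x|},\qquad\text{and}\qquad E_x\tau=C_\beta(1-x^2)^\beta
\end{equation}
for a constant $C_\beta>0$. See \citet{BGR} for the first formula and \citet{Getoor} for the second.

\section{Proofs}

\subsection{Preparatory Lemmas}

Fix a symmetric $C^\infty$ probability density $\kappa$ with support in $(-1,1)$, and let $\kappa_r=r^{-1}\kappa(\cdot/r)$. For $|g|\le\one_J$ and $0<r\le1$, put $g_r=g*\kappa_r$. Then $|g_r|\le1$, the support of $g_r$ lies in the interior of $J'$, and
\begin{equation}\label{eq:smooth}
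\Big|\int(g-g_r)(\hL-L_0)\Big|\le2r,\qquad \|g_r\|_{(\alpha)}\lesssim r^{-\alpha}\quad(0\le\alpha\le\beta).
\end{equation}
The first bound holds because $\|L-L*\kappa_r\|_1\le r$ for every distribution function $L$. The second holds because $\langle t\rangle^\alpha|\cF\kappa(rt)|\lesssim r^{-\alpha}$.

We also use the rounded distribution function $L_1=\lfloor nL_0\rfloor/n$. It is carried by $[-K,K]$, and $\|L_1-L_0\|_2\lesssim1/n$.

\begin{lemma}\label{lem:first}
We have $\|\HH_n-f*\hL\|_2+\|\hL-L_0\|_{(-\beta)}+(1-p)\lesssim\delta_n$. Moreover, $\|L^\sharp-L\|_2\lesssim\delta_n$ for every $L$ carried by $J$.
\end{lemma}

\begin{proof}
By minimality, $\|\HH_n-f*\hL\|_2\le\|\HH_n-f*L_1\|_2\lesssim\delta_n$. With $u=\hL-L_0$, \eqref{eq:norms} then gives $\|u\|_{(-\beta)}\lesssim\delta_n$.

Let $\kappa^+$ be a smooth density with support in $(0,1)$. Then $\|u*\kappa^+\|_2+\|u*\kappa^+\|_\infty\lesssim\|u\|_{(-\beta)}$. For $x\ge K+1$, monotonicity gives $1-\hL(x)\le|u*\kappa^+(x)|$. The left tail is treated in the same way with the reflected kernel. Hence $1-p\lesssim\delta_n$ and $\|u\one_{J^c}\|_2\lesssim\delta_n$. Finally, $L^\sharp-L=u$ off $J$, and $|L^\sharp-L|\le1-p$ on $J$.
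\end{proof}

The next lemma is a form of the conversion device of \citet{BDD}. For a compact interval $I$, let $[y]_I$ be the point of $I$ nearest to $y$.

\begin{lemma}\label{lem:conv}
For every compact interval $I$,
\[
\int\big|[\hm]_I-[m_0]_I\big|\,dF_0\le\int_I|\hL-L_0|+|I|\,\|\FF_n-F_0\|_\infty .
\]
In particular, $E\,\ell(\hm,m_0)\le E\int_J|\hL-L_0|+Cn^{-1/2}$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the left side is the integral over $y\in I$ of the $F_0$-measure of the symmetric difference of $\{\hm\le y\}$ and $\{m_0\le y\}$. These sets are initial segments of $[0,1]$, so they are nested. The second has measure $L_0(y)$, and the measure of the first is within $\|\FF_n-F_0\|_\infty$ of $\hL(y)$. For the last statement, use $\min\{|\hm-m_0|,1\}\le|[\hm]_J-m_0|$ and the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\begin{lemma}\label{lem:Z}
We have $E\delta_n^2\lesssim1/n$ and, for $N\ge1$,
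\[
E\|Z_{>N}\|_2^2\lesssim\frac1{nN},\qquad E\|Z_{\le N}\|_{(\beta)}^2\lesssim\frac1n\Big(1+\int_1^Nt^{2\beta-2}dt\Big).
\]
Next let $\beta\ge1$, and let $G$ be a real function with $\cF G=\sigma\cF Z$, where $\sigma$ is deterministic and $|\sigma|\lesssim1$. Put $G_0=G_{\le1}$ and $G_j=G_{\le2^j}-G_{\le2^{j-1}}$ for $j\ge1$. Then $\|G_0\|_4+\|G_0\|_{BV}\lesssim\delta_n$ and, for $2\le2^j\le n$,
\begin{equation}\label{eq:L4}
E\|G_j\|_4^4\lesssim4^{-j}n^{-2},\qquad E\|G_j'\|_4^4\lesssim4^{j}n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
First, $E\|Z\|_2^2=n^{-1}\int H_0(1-H_0)\le E|Y|/n$. Integration by parts gives
\[
\cF Z(t)=\frac{i}{nt}\sum_{l=1}^n\big(e^{itY_l}-Ee^{itY}\big),
\]
so $E|\cF Z(t)|^2\le1/(nt^2)$. This proves the first three bounds. The bound on $G_0$ follows from $\|G_0\|_{(1)}\lesssim\|Z\|_2$.

For $j\ge1$, the display shows that $G_j(x)=n^{-1}\sum_l\{\gamma_j(x-Y_l)-E\gamma_j(x-Y)\}$, where $\cF\gamma_j(t)=i\sigma(t)/t$ for $2^{j-1}<|t|\le2^j$ and $\cF\gamma_j=0$ elsewhere. Thus $\|\gamma_j\|_\infty\lesssim1$ and $\|\gamma_j\|_2^2\lesssim2^{-j}$. The density $H_0'$ of $Y$ satisfies $\|H_0'\|_2\le\|f\|_2<\infty$, since $\beta\ge1$. Expanding the fourth moment, integrating over $x$ and using Young's inequality, we get
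\[
E\|G_j\|_4^4\le3n^{-2}\|\gamma_j^2*H_0'\|_2^2+16n^{-3}\|\gamma_j\|_4^4\lesssim4^{-j}n^{-2}+2^{-j}n^{-3}.
\]
This is the first bound in \eqref{eq:L4}. For the second, replace $\sigma(t)$ by $-it2^{-j}\sigma(t)\one_{\{|t|\le2^j\}}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:estim}}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The members of $\cC(\cT)$ agree off $J$. Existence thus follows from Helly's theorem and dominated convergence, and uniqueness from strict convexity. Put $R=\HH_n-f*L^*$. For $L\in\cC(\cT)$, optimality and integration by parts give
\begin{equation}\label{eq:VI}
0\ge\langle R,f*(L-L^*)\rangle=-\int_JV\,d(L-L^*).
\end{equation}
Choose $L$ so that its mass in $J$ sits at a zero of $V$ in $\cT$. Then $\int_JV\,dL^*\le0$. As $V$ is continuous and non-negative on $\cT$, it vanishes on the support of $\one_J\,dL^*$.

Let $\widetilde L=\lfloor nL^*\rfloor/n$. This distribution function agrees with $\hL$ off $J$, and its atoms in $J$ lie in the support of $\one_J\,dL^*$. Hence $\widetilde L\in\cC(\cT)$, and equality holds in \eqref{eq:VI} for $L=\widetilde L$. Also $\hL\in\cC(\cT)$. Using in turn \eqref{eq:VI} for $\hL$, the minimality of $\hL$, and the equality for $\widetilde L$, we obtain
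\[
\|R\|_2^2+\|f*(\hL-L^*)\|_2^2\le\|\HH_n-f*\hL\|_2^2\le\|\HH_n-f*\widetilde L\|_2^2=\|R\|_2^2+\|f*(\widetilde L-L^*)\|_2^2 .
\]
The last term is at most $|J|/n^2$, and \eqref{eq:norms} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\cT$ be the finite set formed by the atoms of $L_1$ and the atoms of $\hL$ in $J$. Put $w=L_1^\sharp-L_0$ and $z=Z_{\le N}-f*w$. By Lemma~\ref{lem:first}, $\|w\|_2\lesssim\delta_n$. For $\theta\in[0,1]$, let $L^{(\theta)}$ minimize $\|f*L_1^\sharp+\theta z-f*L\|_2$ over $L\in\cC(\cT)$. Then $L^{(0)}=L_1^\sharp$.

Projection onto a closed convex set is a contraction. So $\theta\mapsto L^{(\theta)}$ is a Lipschitz path in a finite-dimensional affine space. For the same reason, since $f*L_1^\sharp+z=\HH_n-Z_{>N}$, we have $\|f*(L^{(1)}-L^*)\|_2\le\|Z_{>N}\|_2$. By Proposition~\ref{prop:convex}, $e=\hL-L^{(1)}$ satisfies the required bound.

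Let $T(\theta)$ be the set of atoms of $L^{(\theta)}$ in $J$. For $v\in\cS_{T(\theta)}$ and small $|\lambda|$, the function $L^{(\theta)}+\lambda v$ belongs to $\cC(\cT)$. The residual at $\theta$ is therefore orthogonal to $f*\cS_{T(\theta)}$. If $T(\theta)=T(\theta')=T$, then $L^{(\theta')}-L^{(\theta)}\in\cS_T$, and subtracting the two orthogonality relations gives
\[
L^{(\theta')}-L^{(\theta)}=(\theta'-\theta)\,\Pi_Tz .
\]
The map $\theta\mapsto T(\theta)$ has finitely many level sets. Each is a Borel set and has at most countably many isolated points. Hence the path has derivative $\Pi_{T(\theta)}z$ at almost every $\theta$. It follows that $L^{(1)}-L_0=w+\int_0^1\Pi_{T(\theta)}z\,d\theta$, and the integral is a finite convex combination.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}

We prove the three propositions first and then the theorems. The key to Proposition~\ref{prop:frac} is the following maximum principle.

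\begin{lemma}\label{lem:max}
Let $0<\beta<1$. There are $\lambda,C>0$, depending only on $\beta$ and $K$, with the following property. Let $T\subset J$ be finite, let $v\in\cS_T$, and define $W$ by $\cF W=\cF v/(\lambda+|t|^{2\beta})$. If the average of $W$ over each cell lies in $[-1,1]$, then $\|W\|_\infty+\|W\|_2\le C$.
\end{lemma}

\begin{proof}
We may assume that $T$ has at least two points. Put
\[
A=\int_0^1(1-x^2)^\beta dx,\qquad \gamma=\tfrac32A-1,\qquad \tau^*=C_\beta(K+1)^{2\beta},\qquad \lambda=\frac{\gamma}{4\tau^*}.
\]
Since $\beta<1$, we have $A>2/3$ and so $\gamma>0$. By \eqref{eq:exit} and scaling, $\tau^*$ bounds the mean exit time from any subinterval of $J$. The function $W$ is the resolvent
\[
W(x)=E_x\int_0^\infty e^{-\lambda t}v(\Theta_t)\,dt .
\]
As $\cF W(t)=O(|t|^{-1-2\beta})$, it is H\"older continuous of every order less than $\min(2\beta,1)$, and hence of some order greater than $\beta$. Let $D=[\min T,\max T]$ and $M=\max_D|W|$.

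\emph{Step 1: reduction to a bound on $M$.} Let $\sigma$ be the entrance time of $D$. Since $v=0$ off $D$, the strong Markov property gives $|W(x)|\le M\,E_xe^{-\lambda\sigma}$. In particular, $\|W\|_\infty=M$. The function $\varrho(x)=E_x\int_0^\infty e^{-\lambda t}\one_J(\Theta_t)\,dt$ is positive, continuous and square integrable. By the same property, $\varrho(x)\ge E_xe^{-\lambda\sigma}\min_J\varrho$. Hence $\|W\|_2\le CM$.

\emph{Step 2: a representation on one cell.} Fix a cell and identify its interior with $(-1,1)$ by an affine change of the space variable. A bar denotes the average over $x$ in the cell. Put $\omega(x)=(1-x^2)^\beta/A$, so that $\bar\omega=1$. The exit time $\tau$ from the cell has mean $\tau_0\,\omega(x)$, where $\tau_0\le\tau^*$. Let $v_0$ be the value of $v$ on the cell. Dynkin's formula $W(x)=E_xW(\Theta_\tau)+E_x\int_0^\tau(v-\lambda W)(\Theta_t)\,dt$ reads
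\[
W(x)=\int\Gamma(x,y)W(y)\,dy+v_0\tau_0\,\omega(x)+e(x),\qquad |e(x)|\le\lambda M\tau^*\omega(x).
\]
Average this identity over the cell, multiply by $\omega(x)$ and subtract. The unknown $v_0$ cancels, and
\begin{equation}\label{eq:cell}
|W(x)|\le\omega(x)|\overline W|+M\int\big|\Gamma(x,y)-\omega(x)\bar\Gamma(y)\big|\,dy+\tfrac12\gamma M\omega(x).
\end{equation}

\emph{Step 3: overlap of the two kernels.} By \eqref{eq:exit},
\[
\Gamma(x,y)=A\,\omega(x)\,\Gamma(0,y)\,\frac1{1-x/y}.
\]
The last factor is convex in $x$ and $\omega$ is even. Jensen's inequality therefore gives $\bar\Gamma(y)\ge A\,\Gamma(0,y)$. The same factor is at least $1$ if $xy\ge0$, and at least $1/2$ otherwise. Each half-line has mass $1/2$ under $\Gamma(0,\cdot)$, so
\[
\int\min\{\Gamma(x,y),\omega(x)\bar\Gamma(y)\}\,dy\ge\tfrac34A\,\omega(x).
\]
Both $\Gamma(x,\cdot)$ and $\bar\Gamma$ are probability densities. The integral in \eqref{eq:cell} is thus at most $1+\omega(x)-\frac32A\omega(x)=1-\gamma\omega(x)$. We conclude that
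\begin{equation}\label{eq:hopf}
M-|W(x)|\ge\omega(x)\,(\gamma M/2-1).
\end{equation}

\emph{Step 4: conclusion.} Suppose that $M>2/\gamma$, and let $x_0\in D$ satisfy $|W(x_0)|=M$. By \eqref{eq:hopf}, $x_0$ is not interior to a cell, so it is an endpoint of one. Near $x_0$ in that cell, \eqref{eq:hopf} gives $|W(x_0)-W(x)|\ge c|x-x_0|^\beta$ for some $c>0$. This contradicts H\"older continuity of an order greater than $\beta$. Hence $M\le2/\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frac}]
Let $u=\Pi_T(f*\xi)$, so that $\|u\|_{(-\beta)}\lesssim\|\xi\|_2$. In Lemma~\ref{lem:max}, the linear map from $v\in\cS_T$ to the cell averages of $W$ is injective, because $\int vW>0$ for $v\ne0$. It is therefore bijective. Choose $v$ so that the average of $W$ on each cell is the sign of $u$ there. Then $\int uW=\|u\|_1$ and $\|W\|_2\lesssim1$.

By Assumption~\ref{A2}, $(\lambda+|t|^{2\beta})|\phi(t)|^2=d^2+\nu(t)$ with $|\nu(t)|\lesssim\langle t\rangle^{-\beta}$. The normal equation $\langle f*(u-\xi),f*v\rangle=0$ becomes $\int(d^2+\nu)(\cF u-\cF\xi)\,\overline{\cF W}=0$. Hence
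\[
d^2\|u\|_1=\frac1{2\pi}\int\big\{(d^2+\nu)\cF\xi-\nu\,\cF u\big\}\overline{\cF W}\lesssim\big(\|\xi\|_2+\|u\|_{(-\beta)}\big)\|W\|_2\lesssim\|\xi\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
Let $v=\Pi_Tz$, $G=(f^-*z)^{(\beta)}$ and $W=f^-*(z-f*v)$. Then $W$ is orthogonal to $\cS_T$, and $\|W^{(\beta)}\|_2+\|v\|_{(-\beta)}\lesssim\|z\|_2$. By Assumption~\ref{A2}, $|t^{2\beta}|\phi(t)|^2-d^2|\lesssim\langle t\rangle^{-1}$. So, in the sense of distributions,
\[
(G-W^{(\beta)})^{(\beta)}=(f^-*f*v)^{(2\beta)}=(-1)^\beta d^2v+e_0,\qquad \|e_0\|_{(1-\beta)}\lesssim\|z\|_2 .
\]
There is a function $e_1$ with $e_1^{(\beta)}=e_0$ and $\|e_1\|_{BV}\lesssim\|z\|_2$. Indeed, dividing the Fourier transform of $(e_0)_{>1}$ by $(-it)^\beta$ gives a function whose norm $\|\cdot\|_{(1)}$ is at most $C\|z\|_2$. The part $(e_0)_{\le1}$ is bounded by $C\|z\|_2$ and can be integrated $\beta$ times from the origin.

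Put $S_0=G-W^{(\beta)}-e_1$. Then $S_0^{(\beta)}=(-1)^\beta d^2v$. On $J'$, the function $S_0$ is thus a spline of order $s=\beta+1$ with simple knots at $T$. In the notation of Appendix~\ref{app:tools},
\[
S_0=\sP S_0=\sP G-\sP e_1-\sP W^{(\beta)} .
\]
Lemma~\ref{lem:P} bounds the first two terms. For the third, suppose that all the knots of $B_i$ lie in $T$. Then $B_i^{(\beta)}\in\cS_T$, and so $\langle W^{(\beta)},B_i\rangle=(-1)^\beta\langle W,B_i^{(\beta)}\rangle=0$. There are at most $2s$ other indices $i$. For each of them the support of $B_i$ contains a component of $J'\setminus J$, so $h_{ij}\ge1$ for all $j$. By \eqref{eq:PS}, the absolute values of the coefficients of $\sP W^{(\beta)}$ sum to at most $C\int_{J'}|W^{(\beta)}|$. Hence $\|\sP W^{(\beta)}\|_{BV}\lesssim\|z\|_2$. The function $S=(-1)^\beta d^{-2}S_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
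Apply Lemma~\ref{lem:Z} to $G=(f^-*Z)^{(\beta)}$, and note that $G_{\le N}=\sum_{2^j\le N}G_j$. For $2^j\le k$ we use
\[
E\,\cK_k(G_j)\le E\|G_j\|_{BV}\lesssim\sqrt{2^j/n},
\]
which for $j\ge1$ follows from $\|G_j\|_{BV}\lesssim\|G_j\|_4+\|G_j'\|_4$.

For $2^j>k$ and $\tau>0$, split $G_j$ into $[G_j]_{[-\tau,\tau]}$ and a remainder. The remainder vanishes at infinity, so its supremum is bounded by its total variation on $\RR$. That variation is
\[
\int_{\{|G_j|>\tau\}}|G_j'|\le\tau^{-3}\|G_j\|_4^3\,\|G_j'\|_4 .
\]
By H\"older's inequality and \eqref{eq:L4}, $E\,\cK_k(G_j)\lesssim k\tau+\tau^{-3}2^{-j}n^{-2}$. The choice $\tau^4=2^{-j}n^{-2}k^{-1}$ gives
\[
E\,\cK_k(G_j)\lesssim\sqrt{k/n}\;(k2^{-j})^{1/4}.
\]
Both geometric series sum to at most $C\sqrt{k/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:oracle}]
Fix $k\le n$ and $m\in\cM^{(k)}$. Let $L_m$ be the distribution function of $m(X)$, and put $\Delta=\int|m-m_0|\,dF_0$. As in Lemma~\ref{lem:conv}, $\|L_m-L_0\|_1=\Delta$.

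Let $g=\sgn(\hL-L_m)\one_J$. The interval $J$ splits into at most $k+1$ intervals on which $L_m$ is constant, and $g$ is monotone on each of them. Hence $\TV(g)\lesssim k$. Put $r=(k/n)^{1/(2\beta)}$, so that $n^{-1/2}\le r\le1$. By \eqref{eq:smooth},
\begin{equation}\label{eq:or1}
\int_J|\hL-L_0|\le\Delta+\int g(\hL-L_m)\le2\Delta+2r+\int g_r(\hL-L_0).
\end{equation}
We have $\|g_r^{(\beta)}\|_1\le\TV(g)\|\kappa_r^{(\beta-1)}\|_1\lesssim kr^{1-\beta}$ and $\|g_r^{(\beta-1)}\|_\infty\lesssim r^{1-\beta}$. For any splitting $S=S^{\rm a}+S^{\rm b}$, integration by parts gives
\[
\Big|\int g_rS^{(\beta)}\Big|\le\|g_r^{(\beta)}\|_1\|S^{\rm a}\|_\infty+\|g_r^{(\beta-1)}\|_\infty\TV(S^{\rm b}).
\]
So the left side is at most $Cr^{1-\beta}\cK_k(S)$.

Apply Proposition~\ref{prop:linear} with $N$ the largest power of two not exceeding $n$. Then apply Proposition~\ref{prop:spline} to each $T_i$, with $z=Z_{\le N}-f*w$. Here $\|z\|_2\lesssim\delta_n$. Since $\beta\ge1$, we also have $\|(f^-*f*w)^{(\beta)}\|_{BV}\lesssim\|f^-*f*w\|_{(\beta+1)}\lesssim\delta_n$. Therefore
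\[
\int g_r(\hL-L_0)\lesssim r^{1-\beta}\Big\{\cK_k\big((f^-*Z_{\le N})^{(\beta)}\big)+\delta_n\Big\}+r^{-\beta}\big(\|Z_{>N}\|_2+n^{-1}\big).
\]
By Proposition~\ref{prop:noise} and Lemma~\ref{lem:Z}, the expectation of the right side is at most a constant times
\[
r^{1-\beta}\sqrt{k/n}+r^{-\beta}n^{-1}=r+(kn)^{-1/2}\le2r .
\]
The theorem now follows from \eqref{eq:or1} and Lemma~\ref{lem:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $g=\sgn(\hL-L_0)\one_J$.

\emph{First claim.} By \eqref{eq:smooth} and Lemma~\ref{lem:first}, $\int_J|\hL-L_0|\lesssim r+r^{-\beta}\delta_n$. Take $r=n^{-1/(2\beta+2)}$ and apply Lemmas~\ref{lem:conv} and~\ref{lem:Z}.

\emph{Second claim, $\beta$ an integer.} Rounding the values of $m_0$ down to a grid gives $m\in\cM^{(k)}$ with $\|m-m_0\|_\infty\le2K/k$. Apply Theorem~\ref{theo:oracle} with $k=\lceil n^{1/(2\beta+1)}\rceil$.

\emph{Second claim, $\beta<1$.} Let $r=n^{-1/(2\beta+1)}$ and $N=1/r$. We can write $Z_{\le N}=f*\xi$ with $\|\xi\|_2\lesssim\|Z_{\le N}\|_{(\beta)}$. Propositions~\ref{prop:linear} and~\ref{prop:frac}, together with \eqref{eq:smooth}, give
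\[
\int_J|\hL-L_0|\lesssim r+\delta_n+\|Z_{\le N}\|_{(\beta)}+r^{-\beta}\big(\|Z_{>N}\|_2+n^{-1}\big).
\]
By Lemma~\ref{lem:Z}, the two middle terms have expectation at most $C\rho_n$. Since $N\le n$, the last term has expectation at most $Cr^{1/2-\beta}n^{-1/2}=Cr$. As $r\lesssim\rho_n$, Lemma~\ref{lem:conv} gives the claim.

\emph{Third claim.} By monotonicity,
\[
\int_a^b|\hm-m_0|\,dF_0\le\big(1+K+|\hm(a)|+|\hm(b)|\big)\,\ell(\hm,m_0).
\]
If $\hm(a)<-K-1$, then $\ell(\hm,m_0)\ge F_0(a)$. If $\hm(b)>K+1$, then $\ell(\hm,m_0)\ge1-F_0(b)$. When $0<F_0(a)\le F_0(b)<1$, the first claim shows that both events have probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:local}]
Put $s=\beta+1$ and $h=n^{-1/(2\beta+1)}$, so that $\sqrt{h/n}=h^s$. Let $N$ be the power of two in $(1/(2h),1/h]$. In this proof, constants may also depend on $c_0$, on $O$ and on the cutoff functions used.

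Take $L^*$ and $V$ from Proposition~\ref{prop:convex} with $\cT=J$. Then $V\ge0$ on $J\supset O$. Put $u=L^*-L_0$, $R=Z-f*u$ and $\zeta=\Lambda^{2\beta}(f^-*Z)$. By Lemma~\ref{lem:first}, the norms $\|R\|_2$, $\|V'\|_{(\beta)}$, $\|u\|_{(-\beta)}$ and $\|\zeta\|_{(-\beta)}$ are all at most $C\delta_n$. Since $V'=f^-*R$, Assumption~\ref{A2} gives
\begin{equation}\label{eq:pde}
\Lambda^{2\beta}V'=\zeta-d^2u+e_0,\qquad\|e_0\|_{(1-\beta)}\lesssim\delta_n .
\end{equation}

\emph{Step 1: localization.} By \eqref{eq:VI} with $L=L_0^\sharp$ and by Lemma~\ref{lem:first},
\[
p\int V\,dL_0=-\langle R,f*(L_0^\sharp-L^*)\rangle\lesssim\delta_n^2 .
\]
As $p\to1$ in probability, Assumption~\ref{A3} yields $\int_OV=O_P(1/n)$. Together with the bound on $V'$, this shows that $\|\chi V\|_{(s)}=O_P(n^{-1/2})$ for every $\chi\in C_c^\infty(O)$.

Fix $\eta\in C_c^\infty(O)$ with $0\le\eta\le1$, and put $U=\eta V$ and $Q=\eta^2V$. Multiplication by $\eta$ or $\eta'$ is bounded on every Sobolev space. The commutator $[\Lambda^{2\beta},\eta]$ has order $2\beta-1$, because $|\langle t\rangle^{2\beta}-\langle t'\rangle^{2\beta}|\lesssim\langle t-t'\rangle^{2\beta}\langle t'\rangle^{2\beta-1}$. Since
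\[
\Lambda^{2\beta}U'=\eta\Lambda^{2\beta}V'+[\Lambda^{2\beta},\eta]V'+\Lambda^{2\beta}(\eta'V),
\]
we obtain from \eqref{eq:pde} that
\begin{equation}\label{eq:loc}
\Lambda^{2\beta}U'=\eta(\zeta-d^2u)+e_1,\qquad\|e_1\|_{(1-\beta)}=O_P(n^{-1/2}).
\end{equation}

\emph{Step 2: the energy inequality.} Pair \eqref{eq:loc} with $U'$ and write $\eta U'=Q'-\eta'U$. The terms $\langle U',e_1\rangle$ and $\langle\eta'U,\zeta-d^2u\rangle$ are both $O_P(n^{-1/2})\|U\|_{(\beta)}$. Since $V$ vanishes $dL^*$-almost everywhere on $J$,
\[
\int Q'u=\int Q\,dL_0\ge c_0\|Q\|_1 .
\]
Also $\|U\|_{(s)}\lesssim\|U'\|_{(\beta)}$ by Poincar\'e's inequality. Hence
\begin{equation}\label{eq:energy}
\|U\|_{(s)}^2+\|Q\|_1\lesssim|\langle Q',\zeta\rangle|+O_P(n^{-1/2})\|U\|_{(\beta)} .
\end{equation}
Splitting the frequencies at $|t|=h^{-1/2}$ gives
\begin{equation}\label{eq:interp}
\|U\|_{(\beta)}\lesssim h^{1/2}\|U\|_{(s)}+n^{1/4}\|U\|_1 .
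\end{equation}

\emph{Step 3: the noise term.} We have $\langle Q',\zeta\rangle=\langle\Lambda^sQ,G\rangle$ with $G=-\Lambda^{-s}\zeta'$, and Lemma~\ref{lem:Z} applies to $G$. The part $G_{>N}$ contributes $O_P(h^s)\|Q\|_{(s)}$.

Let $\psi\in C_c^\infty(\RR)$ be even and equal to one on $[-1,1]$. Define $Q_j$ by $\cF Q_j=\langle t\rangle^s\psi(2^{-j}t)\cF Q$. Then $\langle\Lambda^sQ,G_j\rangle=\langle Q_j,G_j\rangle$ and $\|Q_j\|_2\lesssim\|Q\|_{(s)}$. The inequality $\|g\|_1^2\lesssim\|\cF g\|_2\|(\cF g)'\|_2$, applied to the kernel of this multiplier, gives $\|Q_j\|_1\lesssim2^{js}\|Q\|_1$. By H\"older's inequality,
\[
\sum_{2^j\le N}|\langle Q_j,G_j\rangle|\le\sum_{2^j\le N}\|Q_j\|_1^{1/2}\|Q_j\|_2^{1/2}\|G_j\|_4\lesssim\big(\|Q\|_1\|Q\|_{(s)}\big)^{1/2}\sum_{2^j\le N}2^{js/2}\|G_j\|_4 .
\]
By Lemma~\ref{lem:Z}, the last sum is $O_P(n^{-1/2}N^{(s-1)/2})=O_P(h^{s/2})$. Moreover $\|Q\|_{(s)}\lesssim\|U\|_{(s)}$. Insert these bounds and \eqref{eq:interp} into \eqref{eq:energy}. Using $2xy\le\varepsilon x^2+y^2/\varepsilon$ twice to absorb terms into the left side, we get
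\begin{equation}\label{eq:iter}
\|\eta V\|_{(s)}^2+\|\eta^2V\|_1\le O_P(h^{2s})+O_P(n^{-1/4})\|\eta V\|_1 .
\end{equation}

\emph{Step 4: two iterations.} Choose a compact interval $I\subset O$ that contains $[m_0(a),m_0(b)]$ in its interior. Choose cutoffs $\eta$ and $\widetilde\eta$ as above, with $\eta=1$ near $I$ and $\widetilde\eta=1$ on the support of $\eta$. Applying \eqref{eq:iter} to $\widetilde\eta$ and using $\int_OV=O_P(1/n)$ gives $\|\eta V\|_1=O_P(h^{2s}+n^{-5/4})$. Applying it next to $\eta$ gives
\[
\|U\|_{(s)}^2=O_P(h^{2s}+n^{-3/2})=O_P(h^{2s}),
\]
because $h^{2s}=h/n\ge n^{-3/2}$.

\emph{Step 5: conclusion.} Let $g=\sgn(\hL-L_0)\one_I$. For large $n$ we have $\eta g_h=g_h$. Pairing \eqref{eq:loc} with $g_h$ and using \eqref{eq:smooth}, we find
\[
\Big|\int g_hu\Big|\lesssim\|Z_{\le N}\|_{(\beta)}+h^{-\beta}\|Z_{>N}\|_2+h^{1-\beta}\|e_1\|_{(1-\beta)}+h^{-\beta}\|U\|_{(s)}=O_P(h).
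\]
By Proposition~\ref{prop:convex}, $|\int g_h(\hL-L^*)|\lesssim h^{-\beta}/n\le h$. With \eqref{eq:smooth}, this gives $\int_I|\hL-L_0|=O_P(h)$. Lemma~\ref{lem:conv} then yields
\[
\int\big|[\hm]_I-[m_0]_I\big|\,dF_0=O_P(h).
\]
It remains to remove the clipping on $[a,b]$. Let $y$ be the midpoint of $m_0(b)$ and $\max I$. The set $\{x:m_0(b)<m_0(x)\le y\}$ lies to the right of $b$, and has positive $F_0$-measure by Assumption~\ref{A3}. If $\hm(b)>\max I$, the last integral is therefore at least a fixed positive number. So this event has probability tending to zero, and the same holds for $\hm(a)<\min I$. Outside these two events, $\hm$ and $m_0$ both map $[a,b]$ into $I$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

We use Assouad's lemma \citep[Section~2.7.2]{Tsy} in the following form. Let $m_\sigma$, $\sigma\in\{0,1\}^M$, take values in $[-1/2,1/2]$. Suppose that there are $M$ disjoint sets such that on the $j$-th set $m_\sigma$ depends only on $\sigma_j$, and that its two versions there are at $L_1(F_0)$-distance at least $\Delta$. Suppose also that changing one coordinate of $\sigma$ changes the law of $Y$ by at most $C/n$ in $\chi^2$-divergence. Then the minimax risk for $\ell$ is at least $c'M\Delta$, where $c'>0$ depends only on $C$. Here we use that $\ell$ is additive over disjoint sets and satisfies the triangle inequality, and that the $X$-sample carries no information on $\sigma$.

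\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Put $c=\min(K,1/2)$. In both parts, $m_\sigma$ is the right-continuous quantile function of a law $L_\sigma$ on $[-c,c]$, composed with $F_0$.

\emph{First claim.} Let $l=\lceil\beta\rceil$ and $\psi=\Psi^{(l)}$, where $0\ne\Psi\in C_c^\infty(0,1)$ and $|\psi|\le1/2$. Split $[-c/2,c/2]$ into $M$ intervals $I_j=[x_j,x_j+h]$, and put $\psi_j=\psi((\cdot-x_j)/h)$. For $0<\vartheta\le1$, let $L_\sigma$ have density $(2c)^{-1}(1+\vartheta\sum_j\sigma_j\psi_j)$ on $[-c,c]$. All the $L_\sigma$ agree at the endpoints of the $I_j$, so the separation condition holds with $\Delta\asymp\vartheta h^2$.

The density of $Y$ is at least $q(y)=(4c)^{-1}P(|y-\epsilon|\le c)$. Let $\chi\in C_c^\infty(\RR)$ equal one on a neighborhood of the closure of the interval in Assumption~\ref{A4}. Write $f_1=\chi f$ and $f_2=f-f_1$.

The functions $f_1*\psi_j$ vanish outside the compact set of points within $c/2$ of the support of the measure $f_1(x)\,dx$. On this set $q$ is continuous and positive. Since $\cF f_1$ is the convolution of $\phi$ with a Schwartz function, $|\cF f_1|\lesssim\langle t\rangle^{-\beta}$. Also $\cF\psi(t)=O(|t|^l)$ at the origin. Hence
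\[
\int\frac{(f_1*\psi_j)^2}q\lesssim\|\psi_j\|_{(-\beta)}^2\lesssim h^{2\beta+1}.
\]
Next, $|f_2^{(l)}|\lesssim f$, so $l$ integrations by parts give $|f_2*\psi_j|\lesssim h^l\,f*\one_{I_j}$. As $f*\one_{I_j}\lesssim q$, we get $\int(f_2*\psi_j)^2/q\lesssim h^{2l+1}\le h^{2\beta+1}$.

The $\chi^2$-divergence between neighbors is thus at most $C\vartheta^2h^{2\beta+1}$. This is at most $C/n$ for $(M,\vartheta)=(\lceil n^{1/(2\beta+1)}\rceil,1)$ and for $(M,\vartheta)=(1,n^{-1/2})$. Since $M\Delta\asymp\vartheta h$, these two choices give the lower bounds $n^{-1/(2\beta+1)}$ and $n^{-1/2}$.

\emph{Second claim.} By decreasing $k$, we may assume that it is a multiple of four. After a shift of $Y$, we have $f(y)=\lambda e^{-\lambda y}\one_{\{y\ge0\}}$. Start from the uniform law on the points $cj/k$, $1\le j\le k$, and group the upper $k/2$ points into $M=k/4$ consecutive pairs. Let $\vartheta=\frac12(k^3/n)^{1/2}\le\frac12$. We obtain $L_\sigma$ by moving mass $\sigma_j\vartheta/k$ from the left point to the right point of the $j$-th pair. Then $m_\sigma\in\cM^{(k)}$ and $\Delta=c\vartheta/k^2$.

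The density of $Y$ is at least a constant times $e^{-\lambda y}$ for $y\ge c/2$. Changing $\sigma_j$ leaves it unchanged to the left of the $j$-th pair. The change is $O(\vartheta/k)$ between the two points of the pair, and $O(\vartheta k^{-2}e^{-\lambda y})$ to their right. So the $\chi^2$-divergence is $O(\vartheta^2/k^3)=O(1/n)$, and $M\Delta\asymp\sqrt{k/n}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Balabdaoui et~al.(2021)]{BDD} F.~Balabdaoui, C.~R. Doss and C.~Durot. Unlinked monotone regression. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2007.00830.

\bibitem[Bellec(2018)]{Bellec} P.~C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.}, 46:745--780, 2018.

\bibitem[Blumenthal et~al.(1961)]{BGR} R.~M. Blumenthal, R.~K. Getoor and D.~B. Ray. On the distribution of first hits for the symmetric stable processes. \emph{Trans. Amer. Math. Soc.}, 99:540--554, 1961.

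\bibitem[Carpentier and Schl\"uter(2016)]{CS} A.~Carpentier and T.~Schl\"uter. Learning relationships between data obtained independently. In \emph{AISTATS}, 2016.

\bibitem[Chatterjee et~al.(2015)]{CGS} S.~Chatterjee, A.~Guntuboyina and B.~Sen. On risk bounds in isotonic and other shape restricted regression problems. \emph{Ann. Statist.}, 43:1774--1800, 2015.

\bibitem[Chen(1995)]{Chen} J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23:221--233, 1995.

\bibitem[Dedecker et~al.(2015)]{DFM} J.~Dedecker, A.~Fischer and B.~Michel. Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. \emph{Electron. J. Stat.}, 9:234--265, 2015.

\bibitem[Durot and Mukherjee(2024)]{DM} C.~Durot and D.~Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

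\bibitem[Edelman(1988)]{Edelman} D.~Edelman. Estimation of the mixing distribution for a normal mean with applications to the compound decision problem. \emph{Ann. Statist.}, 16:1609--1622, 1988.

\bibitem[Fan(1991)]{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem[Getoor(1961)]{Getoor} R.~K. Getoor. First passage times for symmetric stable processes in space. \emph{Trans. Amer. Math. Soc.}, 101:75--90, 1961.

\bibitem[Heinrich and Kahn(2018)]{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem[Lebair and Shen(2015)]{LS} T.~M. Lebair and J.~Shen. Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314, 2015.

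\bibitem[Passenbrunner and Shadrin(2014)]{PS} M.~Passenbrunner and A.~Shadrin. On almost everywhere convergence of orthogonal spline projections with arbitrary knots. \emph{J. Approx. Theory}, 180:77--89, 2014. arXiv:1308.4824.

\bibitem[Rigollet and Weed(2019)]{RW} P.~Rigollet and J.~Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference}, 8:691--717, 2019.

\bibitem[Rousseau and Scricciolo(2024)]{RS} J.~Rousseau and C.~Scricciolo. Wasserstein convergence in Bayesian and frequentist deconvolution models. \emph{Ann. Statist.}, 52:1691--1715, 2024.

\bibitem[Scricciolo(2026)]{Scr} C.~Scricciolo. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760, 2026.

\bibitem[Shadrin(2001)]{Shadrin} A.~Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. \emph{Acta Math.}, 187:59--137, 2001.

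\bibitem[Slawski and Sen(2024)]{SS} M.~Slawski and B.~Sen. Permuted and unlinked monotone regression in $\RR^d$: an approach based on mixture modeling and optimal transport. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zhang and Volgushev(2026)]{ZV} Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

\end{thebibliography}
\end{document}
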